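# On ρ-Increasing Families of Point-to-Set Maps with a Discontinuous Merit Function

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Zangwill (1969a) reduced the convergence proof for an iteration $x_{n+1}\in F(x_n)$ on a compact set to two checks. The map must be closed, and a continuous merit function $h$ must increase strictly at every step taken from outside the solution set $P$. Huard (1975) and Denel (1979) let the map depend on a parameter. Yue (1982) considered a family $\{F_\rho\}$ that grows with a tolerance $\rho$ and is closed at $\rho=0$. His main result (Theorem 2) states that the accumulation points of his algorithm lie in $P$. It requires $h$ to be continuous on the whole space and to increase at every non-null step, whatever the tolerance.

Both requirements have been studied. Zangwill (1969b) gave necessary and sufficient conditions in terms of the generated sequence, and Meyer (1977) and Tishyadhigama, Polak and Klessig (1979) compared conditions on the map. Some of these dispense with the continuity of $h$, but ask instead for a form of uniform progress near each point outside $P$. Similarly, the location theorem of Dao, Saoud and Théra (2022) for differential inclusions uses a semicontinuous Lyapunov function with a semicontinuous rate of decrease. For continuous $h$, strict ascent can be replaced by LaSalle's invariance condition; see Cortés, Martínez and Bullo (2005, Theorem C.1).

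As for inexact steps, it is well known that summable losses in a continuous merit function do no harm; compare the stage-dependent descent of Higle and Sen (1992). Errors that merely tend to zero are allowed if $h$ is continuous and satisfies the Sard condition that $h(P)$ contain no interval. See Fort and Moulines (2003, Proposition 9) and, in continuous time, Benaïm, Hofbauer and Sorin (2005, Proposition 3.27). Without such conditions one can still locate the points near which the sequence spends a positive proportion of its time, as in Faure and Roth (2011) and Bolte, Pauwels and Ríos-Zertuche (2020).

In this paper we show that neither continuity nor uniform progress has to be assumed outside $P$. We keep compactness and Yue's closedness assumption. We suppose that exact steps ($\rho=0$) never decrease $h$, and that they increase it outside $P$, or at least satisfy LaSalle's condition. Theorem 2 then gives Yue's conclusion under two further conditions:

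* The closure of each two-sided exact orbit contains **one** point at which $h$ is continuous. No other regularity is needed. For a Borel function $h$, continuity at the points of $P$ is enough.
* Each level in a dense set is either not a value of $h$ at the chosen continuity points, or is such that the losses around that level, incurred near $P$, are summable. This contains monotonicity, summable losses and the Sard condition as special cases.

The theorem also bounds the number of iterates at distance at least $\varepsilon$ from $P$, uniformly over any set of sequences that satisfies the second condition uniformly. Yue's theorem is a special case (§6).

In Theorem 3 we drop both conditions and assume only that $h$ is Borel and $P$ is closed. A rule that sees only the iterates then discards at most a prescribed fraction $\eta>0$ of them, and every accumulation point of the rest lies in $P$.

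To our knowledge both theorems are new. Our conditions are sufficient, and we do not claim that they are necessary. The examples of §8 show that neither of the two conditions above can be omitted, and that the discarded fraction cannot be made zero.

## 2. Notations and Definitions.

We use the following notations:

* $(E,d)$ is a compact metric space, $B(x,r)$ is an open ball in it, and $d(x,\emptyset)=\infty$.
* $\{F_\rho\mid\rho\ge0\}$ is an increasing family of point-to-set maps: $F_\rho(x)\subset F_{\rho'}(x)\subset E$ for $\rho\le\rho'$. Empty values are allowed.
* $P\subset E$ is the solution set, not necessarily closed.
* $h:E\to\mathbb R$ is the merit function. Continuity at a point always refers to $h$ as a function on $E$.
* $|I|$ is the length of an interval $I$, and $[a,b]=\emptyset$ if $a>b$. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

**Definition.** A *$\rho$-path* is a sequence $(y_j)$, indexed by an interval of integers, whose consecutive terms satisfy $y_{j+1}\in F_\rho(y_j)$. A $0$-path is called *exact*. An *orbit* is an exact path indexed by all of $\mathbb Z$.

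**Definition.** $R$ is the set of points that lie on an orbit along which $h$ is constant.

## 3. Assumptions and a Fundamental Theorem.

Our first three assumptions are the following.

**C1.** If $\sigma_k\to0$, $x_k\to x$, $y_k\to y$ and $y_k\in F_{\sigma_k}(x_k)$, then $y\in F_0(x)$.

**C2.** We have $h(y)\ge h(x)$ whenever $y\in F_0(x)$, and $R\subset P$.

**C3.** There is a set $Q\subset E$ that meets the closure of every orbit, and $h$ is continuous at each point of $Q$.

C1 is Yue's assumption H1. The inclusion $R\subset P$ holds, in particular, if $h(y)>h(x)$ for all $x\notin P$ and $y\in F_0(x)$.

The function $\varphi(t)=\frac12+\frac1\pi\arctan t$ is strictly increasing and 1-Lipschitz. Replacing $h$ by $\varphi\circ h$ changes neither $R$ nor C1–C3. In the proofs of this section we may therefore assume $0<h<1$.

**Lemma 1.** *Assume* C1.

(a) *Let $(y^k_j)_{|j|\le k}$ be $\sigma_k$-paths with $\sigma_k\to0$. Along a subsequence they converge, for each fixed $j$, to an orbit.*

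(b) *For every $T\ge1$ and $r>0$ there is $\sigma>0$ such that each $\sigma$-path with at most $T$ steps is, term by term, at distance less than $r$ from an exact path.*

(c) *Let $L$ be the set of accumulation points of a sequence with $x_{n+1}\in F_{\rho_n}(x_n)$ and $\rho_n\to0$, or of an orbit as $j\to+\infty$, or of an orbit as $j\to-\infty$. Then each point of $L$ lies on an orbit contained in $L$.*

*Proof.* Part (a) follows from compactness, a diagonal argument and C1.

If (b) failed, there would be counterexamples with $\sigma\to0$ and a common number of steps. A subsequence would converge term by term to an exact path, a contradiction.

For (c), take indices $n_k$ along which the sequence tends to the given point, with $|n_k|\ge 2k$. Apply (a) to the segments with indices from $n_k-k$ to $n_k+k$. ∎

**Lemma 2.** *Assume* C1–C3. *If $L\subset E$ is closed and $h=c$ on $L\cap Q$, then $h=c$ on every orbit contained in $L$.*

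*Proof.* Let $(y_j)$ be such an orbit. By Lemma 1(c) and C3, it has an accumulation point $q\in L\cap Q$ as $j\to+\infty$. Since $h$ is continuous at $q$, we have $h(y_j)\to c$ along a sequence of indices tending to $+\infty$. As $h(y_j)$ is nondecreasing, $h(y_j)\le c$ for all $j$. The same argument for $j\to-\infty$ gives $h(y_j)\ge c$. ∎

The gain of a single exact step need not be locally bounded away from zero. The next theorem shows that the gain over a long enough window is.

**Theorem 1.** *Under* C1–C3 *the set $R$ is closed. For every $\varepsilon>0$ there are an integer $K\ge1$ and a number $\gamma>0$ such that*
$$h(y_K)-h(y_{-K})\ge\gamma$$
*for every exact path $(y_j)_{|j|\le K}$ with $d(y_0,R)\ge\varepsilon$.*

*Proof.* We first prove the following statement.

($*$) If $(y^k_j)_{|j|\le k}$ are exact paths with $h(y^k_k)-h(y^k_{-k})\to0$, then every accumulation point $z$ of $(y_0^k)$ belongs to $R$.

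Pass to a subsequence along which $y_0^k\to z$, the values $h(y^k_0)$ tend to some $c$, and the paths converge to an orbit. By monotonicity,
$$\max_{|j|\le k}|h(y^k_j)-c|\to0 .$$
With $k$ restricted to this subsequence, put
$$L=\bigcap_m\overline{\{y^k_j\mid k\ge m,\ |j|\le k\}} .$$
Every $q\in L$ is a limit of points $y^{k_i}_{j_i}$ with $k_i\to\infty$. Hence $h(q)=c$ if $q\in L\cap Q$. The limit orbit lies in $L$ and passes through $z$. By Lemma 2, $h$ is constant along it, so $z\in R$.

Applying ($*$) to segments of orbits on which $h$ is constant shows that $R$ is closed. If the second assertion failed for $K=k$, $\gamma=1/k$ and every $k$, then ($*$) would give a point $z\in R$ with $d(z,R)\ge\varepsilon$, which is impossible. ∎

The following lemma lets us verify C3 without knowing the orbits. Its proof is the classical Krylov–Bogolyubov argument, used for set-valued systems by Faure and Roth (2011), among others.

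**Lemma 3.** *Assume* C1 *and* C2, *and let $h$ be Borel. Let $D\subset E$ be compact and disjoint from $R$, and let $\beta>0$. There are $T\ge1$ and $\sigma>0$ such that every $\sigma$-path with $T$ terms has at most $\beta T$ terms in $D$.*

*Consequently, if $h$ is also continuous at each point of $R$, then* C3 *holds with $Q=R$.*

*Proof.* Suppose that for each $k$ there is a $(1/k)$-path with $k$ terms, more than $\beta k$ of them in $D$. Extend it periodically to an element of the compact metrizable space $E^{\mathbb Z}$. Let $\mu_k$ be the average of the Dirac measures at its $k$ shifts. A subsequence of $(\mu_k)$ converges weakly to a shift-invariant probability measure $\mu$. Since $D$ is closed,
$$\mu\{\omega\mid\omega_0\in D\}\ge\beta. \tag{1}$$

The graph $G$ of $F_0$ is closed by C1. The function $\psi(\omega)=\min\{1,\operatorname{dist}((\omega_0,\omega_1),G)\}$ is continuous. In each period, all steps except possibly one belong to $F_{1/k}$, so Lemma 1(b) gives $\int\psi\,d\mu_k\to0$. Thus $\int\psi\,d\mu=0$, and by shift invariance $\mu$-almost every $\omega$ is an orbit.

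For each $j$, the bounded Borel function $h(\omega_{j+1})-h(\omega_j)$ is then nonnegative almost everywhere. Its integral is zero by shift invariance. Hence $h$ is constant along almost every $\omega$, so $\omega_0\in R$ almost surely. This contradicts (1).

Finally, if the closure of an orbit were disjoint from $R$, we could take it as $D$, with $\beta=1/2$, and obtain a contradiction. ∎

## 4. Algorithms.

Fix tolerances $\rho_n\ge0$ with $\rho_n\to0$. They need not be monotone.

**Algorithm B1.** Start from $x_0\in E$.

*Step $n$:* if $F_{\rho_n}(x_n)=\emptyset$, stop; otherwise choose $x_{n+1}\in F_{\rho_n}(x_n)$.

An infinite sequence obtained in this way is called a *run*. Let $\mathcal X$ be any set of runs. It may consist of one run, of all runs, or of the runs that obey some additional rules for choosing and stopping.

For a bounded open interval $J$ and $\varepsilon>0$, put
$$\lambda_n(J,\varepsilon)=\sup\Big\{\,\big|J\cap[h(x_{n+1}),h(x_n)]\big|\ :\ (x_k)\in\mathcal X,\ d(x_n,R)<\varepsilon,\ d(x_{n+1},R)<\varepsilon\Big\},$$
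where $\sup\emptyset=0$. This is the largest descent through $J$ that step $n$ can make near $R$.

**Definition.** A real number $c$ is a *barrier* if $c\notin h(Q)$, or if $\sum_n\lambda_n(J,\varepsilon)<\infty$ for some $J\ni c$ and some $\varepsilon>0$.

Our last assumption is:

**C4.** The barriers are dense in $\mathbb R$.

The map $\varphi$ sends barriers of $h$ to barriers of $\varphi\circ h$, and every level outside $(0,1)$ is a barrier of $\varphi\circ h$. So the normalization $0<h<1$ preserves C4 as well.

## 5. Convergence Property.

We shall observe $h$ only when the run visits an open set on which $h$ is nearly continuous.

**Lemma 4.** *Assume* C1 *and* C3. *Let $\delta>0$, and let $Z\subset\mathbb R\setminus h(Q)$ and $Q_0\subset Q$ be finite. There are an open set $U\supset Q_0$, an integer $T\ge1$ and numbers $r,\sigma>0$ such that:*

(i) *every $\sigma$-path with $T$ terms meets $U$;*

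(ii) *if $x\in U$ and $d(x,y)<r$, then $h(x)$ and $h(y)$ lie in a common interval that has length at most $\delta/2$ and is disjoint from $Z$.*

*Proof.* For each $q\in Q$ choose $r_q>0$ such that $h(B(q,2r_q))$ lies in an interval of the kind described in (ii). Countably many of the balls $B(q,r_q)$ cover $Q$. List them, beginning with the balls centred in $Q_0$, and let $U_k$ be the union of the first $k$.

Suppose that for every large $k$ some $(1/k)$-path with $2k+1$ terms avoids $U_k$. Lemma 1(a) gives an orbit in the closed set $E\setminus\bigcup_kU_k$. The closure of this orbit misses $Q$, contrary to C3.

So (i) holds for some $U=U_k\supset Q_0$. Property (ii) holds when $r$ is no larger than any of the finitely many radii used. ∎

**Theorem 2.** *Assume* C1–C4. *For every $\varepsilon>0$ there is $M(\varepsilon)<\infty$ such that every run in $\mathcal X$ satisfies*
$$\#\{n\mid d(x_n,R)\ge\varepsilon\}\le M(\varepsilon).$$
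*All accumulation points of such a run belong to $R$, hence to $P$, and $h$ takes the same value at all of them.*

*Proof.* Assume $0<h<1$ and fix $\varepsilon>0$.

*Step 1. Choice of constants.* Let $K,\gamma$ be given by Theorem 1 for $\varepsilon/2$, and put $\kappa=\gamma/(4K+2)$. Fix any $\beta\in(0,\kappa/2]$ and any finite $Q_0\subset Q$.

By C4 there is a finite set $\Gamma$ of barriers that meets every subinterval of $[0,1]$ of length $\beta/3$. Put $Z=\Gamma\setminus h(Q)$. Since $\lambda_n$ is monotone in both arguments, there are $\theta\in(0,\beta/3)$ and $\varepsilon'>0$ such that, with $J_c=(c-2\theta,c+2\theta)$,
$$\sum_n\lambda_n(J_c,\varepsilon')<\infty\qquad(c\in\Gamma\setminus Z).$$
Let $K',\gamma'$ be given by Theorem 1 for $\varepsilon'/2$, and put
$$\kappa'=\frac{\gamma'}{4K'+2},\qquad \delta=\min\Big\{\kappa,\ \frac{\kappa'}{2K'+1},\ \frac{\theta}{2K'+1}\Big\}.$$

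Take $U,T,r,\sigma$ from Lemma 4. Decrease $r$ so that $r\le\frac12\min(\varepsilon,\varepsilon')$. Then decrease $\sigma$ so that Lemma 1(b) applies, with this $r$, to paths with at most $(2\max(K,K')+1)T$ steps. Finally choose $N$ such that $\rho_n\le\sigma$ for $n\ge N$ and
$$\sum_{n\ge N}\lambda_n(J_c,\varepsilon')<\theta\qquad(c\in\Gamma\setminus Z). \tag{2}$$
None of these choices depends on the individual run.

*Step 2. Visits to $U$.* Take a run in $\mathcal X$. Let $t_0<t_1<\cdots$ be the indices $n\ge N$ with $x_n\in U$. By Lemma 4(i) there are infinitely many, with $t_0<N+T$ and $t_{i+1}-t_i\le T$. Call $(x_n)_{t_i\le n\le t_{i+1}}$ the *$i$-th leg*, and put
$$v_i=h(x_{t_i}),\qquad a_i=v_{i+1}-v_i .$$
The legs have three properties.

(α) For every $i$ we have $a_i\ge-\delta$, and no $c\in Z$ satisfies $v_{i+1}\le c\le v_i$.

(β) If $i\ge K$ and the $i$-th leg has a term with $d(x_n,R)\ge\varepsilon$, then $a_j\ge\kappa$ for some $j$ with $|j-i|\le K$.

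(β′) The same holds with $\varepsilon',K',\kappa'$ in place of $\varepsilon,K,\kappa$.

To prove (α), approximate the leg within $r$ by an exact path, with first term $y$ and last term $y'$. Then $h(y)\le h(y')$, and Lemma 4(ii) gives $a_i\ge-\delta$. If $v_{i+1}\le c\le v_i$ with $c\in Z$, the same lemma gives $h(y')<c<h(y)$, a contradiction.

To prove (β), approximate the segment from $t_{i-K}$ to $t_{i+K+1}$ within $r$ by an exact path. This path has at least $K$ steps on each side of the index $n$, and its $n$-th term is at distance at least $\varepsilon/2$ from $R$. By Theorem 1 and C2, $h$ increases along it by at least $\gamma$. Applying Lemma 4(ii) at the two ends, we get
$$\sum_{j=i-K}^{i+K}a_j\ge\gamma-\delta\ge\gamma/2=(2K+1)\kappa .$$
This proves (β). The proof of (β′) is the same.

*Step 3. The values $v_i$ are almost monotone.* We claim that
$$v_m\ge v_l-\beta\qquad\text{whenever } l\le m. \tag{3}$$
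Suppose not. The middle third of $[v_m,v_l]$ contains some $c\in\Gamma$, so $v_l>c+\theta$ and $v_m<c-\theta$. By (α), $c\notin Z$, so (2) applies to $c$.

Replace $m$ by the first index after $l$ with $v_m\le c-\theta$. Then replace $l$ by the last index before $m$ with $v_l\ge c+\theta$. We have
$$\sum_{i=l}^{m-1}a_i\le-2\theta. \tag{4}$$
The values $v_i$ with $l<i<m$ lie in $(c-\theta,c+\theta)$. Since $a_i\ge-\delta\ge-\theta$, all of $v_l,\dots,v_m$ lie in $J_c$.

Among the legs with $l\le i<m$, call a leg *inner* if all its terms are at distance less than $\varepsilon'$ from $R$, and *outer* otherwise.

Put $g(t)=|J_c\cap(-\infty,t]|$. Since $v_i,v_{i+1}\in J_c$, an inner leg satisfies
$$-a_i=g(v_i)-g(v_{i+1})=\sum_{n=t_i}^{t_{i+1}-1}\big(g(h(x_n))-g(h(x_{n+1}))\big)\le\sum_{n=t_i}^{t_{i+1}-1}\lambda_n(J_c,\varepsilon').$$
By (2), the sum of $a_i^-$ over the inner legs is less than $\theta$.

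Let $s$ be the number of $j\in[l,m-1]$ with $a_j\ge\kappa'$. By (β′), the index of each outer leg with $l+K'\le i\le m-1-K'$ is within $K'$ of such a $j$. So there are at most $2K'+(2K'+1)s$ outer legs. By (α), the sum of $a_i^-$ over them is at most
$$\big(2K'+(2K'+1)s\big)\delta\le\theta+s\kappa'.$$
On the other hand, $\sum_{i=l}^{m-1}a_i^+\ge s\kappa'$. Therefore
$$\sum_{i=l}^{m-1}a_i>s\kappa'-\theta-(\theta+s\kappa')=-2\theta .$$
This contradicts (4) and proves (3).

*Step 4. Counting.* If $a_j\ge\kappa$ and $j'>j$, then (3) gives
$$v_{j'}\ge v_{j+1}-\beta\ge v_j+\kappa/2.$$
As $0<v_i<1$, at most $1+2/\kappa$ indices $j$ satisfy $a_j\ge\kappa$. By (β), at most $K+(2K+1)(1+2/\kappa)$ legs contain a term at distance at least $\varepsilon$ from $R$. The first assertion follows with
$$M(\varepsilon)=N+T+(T+1)\big(K+(2K+1)(1+2/\kappa)\big).$$
Since $R$ is closed, it contains every accumulation point of the run.

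*Step 5. The limiting value.* Let $L$ be the set of accumulation points of a run in $\mathcal X$. By Lemma 1(c) and C3, $L\cap Q\neq\emptyset$. Given $q,q'\in L\cap Q$, carry out Step 1 with $Q_0=\{q,q'\}$. As $U$ is open, we can find $l<m$ with $x_{t_l}$ arbitrarily near $q$ and $x_{t_m}$ arbitrarily near $q'$. Continuity at these two points and (3) give $h(q')\ge h(q)-\beta$.

Here $\beta$ can be arbitrarily small, and $q,q'$ can be exchanged. So $h$ is constant on $L\cap Q$. By Lemma 1(c) and Lemma 2, it is constant on $L$. ∎

## 6. Applications of Theorem 2.

**Corollary 1.** *Assume* C1. *Let $h$ be Borel, and continuous at each point of $P$. Suppose that $h(y)\ge h(x)$ for all $y\in F_0(x)$, with strict inequality if $x\notin P$. Then all accumulation points of a run belong to $P$ in each of the following cases:*

(i) *for some $\varepsilon>0$, the losses $(h(x_n)-h(x_{n+1}))^+$ are summable over those $n$ for which $x_n$ and $x_{n+1}$ are within $\varepsilon$ of $P$;*

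(ii) *$h(P)$ has empty interior.*

*Proof.* C2 holds, and Lemma 3 gives C3 with $Q=R\subset P$. Let $\mathcal X$ consist of the given run. In case (i) every level is a barrier. In case (ii) every level outside $h(P)$ is a barrier. Apply Theorem 2. ∎

**Remark 1.** These hypotheses do not give the merit function a locally uniform gain. Take $E=[0,1]$, $P=\{0\}$ and $F_\rho(x)=\{y\in E : |y-x/2|\le\rho\}$. Let $k(x)$ be the odd part of the reduced denominator of $x$ if $x$ is rational, and $1$ otherwise. Then $h(x)=-x/k(x)$ satisfies the hypotheses of case (ii). It is continuous only at $0$, and the gain $h(x/2)-h(x)=x/(2k(x))$ has infimum zero on every nondegenerate interval.

When $h$ is continuous everywhere, nothing has to be assumed about exact steps from $P$. We recover the following familiar statement.

**Corollary 2.** *Assume* C1. *Let $h$ be continuous on $E$, with $h(y)>h(x)$ for $x\notin P$ and $y\in F_0(x)$. Every run whose losses $\ell_n=(h(x_n)-h(x_{n+1}))^+$ are summable has all its accumulation points in $P$.*

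*Proof.* The family
$$G_\rho(x)=\{y\in F_\rho(x)\mid h(y)\ge h(x)-\rho\}$$
is increasing and satisfies C1–C3 with $Q=E$. The given sequence is a run of this family for the tolerances $\max(\rho_n,\ell_n)$, and every level is a barrier. ∎

In Yue's Theorem 2, the set $P$ contains every $x$ with $x\in F_0(x)$ or $F_0(x)=\emptyset$. Besides C1, he assumes that $h$ is continuous and that $h(y)>h(x)$ whenever $x\notin P$, $x\notin F_\rho(x)$ and $y\in F_\rho(x)$. His algorithm stops if $x_n\in P$. Otherwise it keeps $x_{n+1}=x_n$ if $F_{\rho_n}(x_n)$ is empty or contains $x_n$, and chooses $x_{n+1}\in F_{\rho_n}(x_n)$ in the remaining case.

**Corollary 3.** *Under these hypotheses, every infinite sequence of Yue's algorithm has its accumulation points in $P$. For fixed tolerances, the number of its terms at distance at least $\varepsilon>0$ from $P$ is bounded independently of the starting point and of the choices made.*

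*Proof.* Along an infinite sequence $x_n\notin P$, so $F_{\rho_n}(x_n)\supset F_0(x_n)\ne\emptyset$. The sequence is therefore a run, and all its losses are zero. Apply Theorem 2 to the family $G_\rho$ above, with $\mathcal X$ the set of all these sequences. ∎

**Remark 2.** Zangwill's theorem assumes closedness of $F$ only outside $P$. It follows from Corollary 2 by taking as the graph of every $F_\rho$ the closure of $\{(x,y)\mid x\notin P,\ y\in F(x)\}$. This does not change $F(x)$ for $x\notin P$.

## 7. Algorithm B2.

We now drop C3 and C4. A run may then accumulate outside $P$ (§8). The next algorithm removes the iterates responsible, without knowing $h$, $P$, the family or the tolerances.

For each $k\ge1$, let $m_k$ be an integer such that $E$ can be partitioned into $m_k$ sets of diameter at most $2^{-k}$. Fix $\eta\in(0,1)$ and put $\eta_k=\eta\,2^{-k}/m_k$.

**Algorithm B2.** Generate $(x_n)$ by Algorithm B1.

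*Step $n$:* accept $x_n$ if
$$\#\{j\le n\mid d(x_j,x_n)\le2^{-k}\}\ge\eta_k(n+1)\qquad\text{for all }k\ge1, \tag{5}$$
and discard it otherwise. In both cases the iteration continues from $x_n$.

The left side of (5) is at least $1$, so only the values of $k$ with $2^k<n+1$ have to be tested.

**Theorem 3.** (a) *For any sequence in $E$ and any $N\ge1$, test* (5) *discards at most $\eta N$ of the first $N$ terms.*

(b) *Assume* C1 *and* C2, *and let $h$ be Borel. For each $\varepsilon>0$ there is $n_0$ such that, in every run, every accepted $x_n$ with $n\ge n_0$ satisfies $d(x_n,R)<\varepsilon$. In particular, if $P$ is closed, all accumulation points of the accepted iterates belong to $P$.*

*Proof.* (a) Fix $k$ and a set $S$ of the $k$-th partition. Consider the indices $n<N$ with $x_n\in S$ at which (5) fails for this $k$. If there are any, all of them are counted on the left side of (5) at the last one. So there are fewer than $\eta_kN$ of them. Summing over $S$ and $k$ gives at most $\sum_km_k\eta_kN=\eta N$ discarded terms.

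(b) Choose $k$ with $2^{-k}\le\varepsilon/2$. Apply Lemma 3 with $D=\{x\mid d(x,R)\ge\varepsilon/2\}$ and $\beta=\eta_k/2$ to obtain $T$ and $\sigma$. Choose $N$ with $\rho_n\le\sigma$ for $n\ge N$. Cutting the run from index $N$ onwards into blocks of $T$ terms, we get
$$\#\{j\le n\mid x_j\in D\}\le N+T+\tfrac12\eta_k(n+1).$$
If $x_n$ is accepted and $d(x_n,R)\ge\varepsilon$, then (5) shows that the left side is at least $\eta_k(n+1)$. Hence $n+1\le2(N+T)/\eta_k$. The last assertion follows from $R\subset P$. ∎

## 8. Examples.

Each of the following families satisfies C1.

**Example 1 (C3 cannot be omitted).** We use the classical homoclinic loop. Let $S=\mathbb Z\cup\{\infty\}$ be the one-point compactification, with $\infty+1=\infty$, and give $E=S\times[0,1]$ a compatible metric. Put $p=(\infty,0)$, $P=\{p\}$ and $\Phi(j,t)=(j+1,t/2)$. Define
$$h(j,t)=-2-t\quad(t>0),\qquad h(j,0)=\arctan j\quad(j\in\mathbb Z),\qquad h(p)=2,$$
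$$F_\rho(x)=\{\Phi(x)\}\cup\{y\mid d(y,\Phi(x))\le\rho,\ h(y)>h(x)\}.$$
The function $h$ is upper semicontinuous. Every step from $x\ne p$ increases it strictly, for every $\rho$, and $F_\rho(p)=\{p\}$. So C2 holds and there are no losses.

Let $w_m$ be the block $(-m,\dots,m)$. Let $(j_n)$ run through $w_1,w_2,\dots$ in this order, each block being repeated a finite positive number of times. Put $x_n=(j_n,2^{-n})$. Then $h(x_n)$ increases and $d(x_{n+1},\Phi(x_n))\to0$. So $(x_n)$ is a run for suitable tolerances decreasing to zero, and it accumulates at $(0,0)\notin P$.

Thus Corollary 1 fails if continuity at the single solution point is replaced by upper semicontinuity on all of $E$.

**Example 2 (the fraction $\eta$ cannot be zero).** In the space of Example 1, consider any deterministic rule that decides on $x_n$ from $x_0,\dots,x_n$ and discards $o(N)$ of the first $N$ terms of every sequence.

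Choose the numbers of repetitions in Example 1 successively. If $w_m$ were repeated forever from the current position, the indices with $j_n=0$ would have density $1/(2m+1)$. So one of the new indices with $j_n=0$ would be accepted. Complete the block containing that index, and pass to $w_{m+1}$.

The accepted iterates of the resulting run accumulate at $(0,0)\notin P$, although the hypotheses of Theorem 3(b) hold.

**Example 3 (C4 cannot be omitted).** Let $E=[0,1]\cup\{2\}$ and $P=[0,1]$. Put $h(t)=t$ on $P$, $h(2)=1/2$, and
$$F_\rho(0)=\{0,2\},\qquad F_\rho(2)=\{1\},\qquad F_\rho(t)=[t-\rho,t]\cap[0,1]\quad(0<t\le1).$$
The function $h$ is continuous, and C2 and C3 hold. Whenever $\sum\rho_n=\infty$, there is a run that descends from $1$ to $0$, passes through $2$, returns to $1$, and repeats this forever. It accumulates at $2\notin P$.

**Example 4 (weak ascent on $P$ cannot be omitted).** Let $E=\{0,1\}\times[0,1]$, $P=\{(0,0)\}$ and $F_\rho(i,t)=\{(1-i,t/2)\}$. Put $h(i,t)=-t$, except that $h(1,0)=-1$. All hypotheses of Corollary 1(ii) hold, except that the exact step from $(0,0)$ decreases $h$. The run from $(0,1)$ increases $h$ at each step and accumulates at $(1,0)\notin P$.

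**Example 5 (measurability cannot be omitted from Corollary 1 or Theorem 3).** Let $E\subset\mathbb C$ consist of the unit circle and the origin, with $P=\{0\}$ and $F_\rho(x)=\{e^{i}x\}$. Put $h(0)=0$. Using the axiom of choice, select a point $z$ from each orbit on the circle and put $h(e^{ij}z)=j$ for $j\in\mathbb Z$. Then $h$ is continuous at the isolated point $0$ and increases strictly at each step outside $P$. Every run on the circle stays at distance $1$ from $P$.

## Abstract

We study iterations $x_{n+1}\in F_{\rho_n}(x_n)$, $\rho_n\to0$, on a compact metric space. The family is increasing and closed at $\rho=0$. Exact steps never decrease a merit function $h$, and they increase it outside the solution set $P$. We prove that all accumulation points lie in $P$ if the closure of each two-sided exact orbit contains one continuity point of $h$, and if the inexact steps satisfy a condition on a dense set of levels that includes both summable losses and the Sard condition. For Borel $h$, the continuity requirement is met by continuity at the points of $P$. This contains the convergence theorems of Zangwill and Yue. If $h$ is only Borel and $P$ is closed, the conclusion holds without the level condition after an arbitrarily small positive fraction of the iterates is discarded by a rule that uses only the iterates.
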